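# The Attainable Efficiency Bound For Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The restrictions of a Markov random field (MRF) shrink the tangent space, and so lower the semi-parametric efficiency bound for most parameters. Whether an estimator can collect this gain is a separate question, because the clique factors must themselves be estimated.

We consider means in a positive MRF whose log density has Hölder smoothness $s$. For every undirected graph, and every $s$ outside a finite set, we find the exact local minimax variance among U-statistics, even when their order may grow as a small power of the sample size. It is the efficiency bound of a larger hierarchical log-linear model. The interactions of that model are the sets $A$ with $2s\,\ell(A)<1$, where $\ell(A)$ solves a finite optimization problem of tree packing type. An explicit estimator attains this variance without computing a normalizing constant.

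On triangle-free graphs the same variance is minimax among all estimators. On any graph, the classical bound is attainable if $s>\sigma/4$ and generally unattainable if $s<\sigma/4$, where $\sigma$ is the largest overlap of two maximal cliques. However, the two minimax problems can have different answers. We exhibit a graph on which, for Lipschitz densities, no such U-statistic improves on any sample mean, while an estimator based on exhaustive search reduces some asymptotic variances to zero.

## 1 INTRODUCTION

Markov random fields (MRFs) are a standard description of local dependence in spatial statistics, image analysis and statistical physics (Lauritzen, 1996). One reason to assume such a model is precision: knowing the graph should let us estimate parameters more accurately. For Gaussian and categorical data, maximum likelihood delivers this gain. For nonparametric MRFs, the efficiency bound predicts its size.

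Shpitser (2023) combined the decompositions of Chen (2007) and Lauritzen (1996) into the Lauritzen-Chen (L-C) likelihood. He proposed it as a route to tangent spaces and efficient estimators, and left the construction of estimators open. Phung and Shpitser (2026) have since described the orthocomplement of the tangent space for Markov models, extending results for directed acyclic graphs (Rotnitzky and Smucler, 2020; Bhattacharya et al., 2022). Nabi et al. (2026) study nested constraints. Such results identify influence functions, but do not determine how much smoothness an estimator needs in order to have them.

That efficiency bounds can be out of reach was shown by Ritov and Bickel (1990); see also Robins and Ritov (1997). For integral functionals of a density, and for the expected conditional covariance, root-$n$ estimation breaks down when smoothness falls below a quarter of the dimension (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009). This threshold is reached by U-statistics built around a preliminary estimate, known as higher order influence function estimators (Laurent, 1996; Kerkyacharian and Picard, 1996; Robins et al., 2008; Liu et al., 2017). This work is the closest to ours, and it suggests the threshold for a graph with two maximal cliques.

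A general MRF poses a different problem. The sample mean always has the root-$n$ rate, so it is the constant that is at stake. Any number of clique factors can combine to produce bias. Moreover, on a non-chordal graph there is no closed form for the mean in terms of the clique marginals.

In this paper we attach to each graph and smoothness $s$ a hierarchical model $\mathcal K_s$, and prove the following.

- The efficiency bound of $\mathcal K_s$ is attained uniformly over Hölder balls (Theorem 1).
- No U-statistic of order at most $n^\eta$, for a small $\eta>0$, does better (Theorem 2).
- No estimator of any kind does better if the graph is triangle-free. On every graph, $s=\sigma/4$ is the threshold for classical efficiency (Theorem 3 and its corollaries).
- On some graphs, general estimators do strictly better than these U-statistics (Theorem 4).

Section 2 fixes notation and Section 3 defines $\mathcal K_s$. We construct the estimator in Section 4, prove lower bounds in Section 5, and separate the two classes of estimators in Section 6. Examples and a discussion of what remains open follow. Two auxiliary lemmas are proved in the Appendix.

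## 2 PRELIMINARIES

Let $\mathcal G$ be an undirected graph with finite vertex set $V$, and let $\mathcal C(\mathcal G)$ be its set of cliques. We observe $n$ independent vectors $X_1,\dots,X_n$ with a positive density $p$ on the torus $(\mathbb R/\mathbb Z)^V$. Integrals are with respect to Lebesgue measure, and $\mathbb P_n$ is the sample average. We write $\|\cdot\|_s$ for the Hölder norm of order $s>0$, with $s=1$ meaning Lipschitz.

A *complex* $\mathcal K$ is a family of subsets of $V$ closed under taking subsets. Let $Q_{\mathcal K}$ keep those Fourier coefficients of a function whose frequency $\omega\in\mathbb Z^V$ has support in $\mathcal K$. Its range consists of sums of functions of $x_A$ with $A\in\mathcal K$. It is a signed sum of operators that integrate out coordinates, so it is bounded in every Hölder norm. Put $Q=Q_{\mathcal C(\mathcal G)}$.

The part of $\log p$ with frequency support exactly $A$ is the logarithm of the L-C term for $A$, averaged over a uniform reference value. By the Hammersley-Clifford theorem, $p$ is therefore Markov for $\mathcal G$ if and only if $Q\log p=\log p$. Our model is
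$$\mathcal M(s,L)=\{p:\ Q\log p=\log p,\ \|\log p\|_s\le L\}.$$
The target is $\psi(p)=\int fp$, for a fixed bounded measurable $f$.

Let $\Pi_{\mathcal K,p}f$ be the projection in $L^2(p)$ of $f-\psi(p)$ on the range of $Q_{\mathcal K}$, and let $\mathcal V_{\mathcal K}(p)$ be its variance. These are the efficient influence function and the efficiency bound in the hierarchical model $Q_{\mathcal K}\log p=\log p$. The classical bound for the MRF is $\mathcal V_{\mathcal C(\mathcal G)}$.

A function is orthogonal in $L^2(p)$ to the range of $Q_{\mathcal K}$ exactly when it equals $w/p$ with $Q_{\mathcal K}w=0$. Hence
$$\mathcal V_{\mathcal K}(p)=\inf_{w:\,Q_{\mathcal K}w=0}\operatorname{Var}_p(f-w/p)=\sup_{b:\,Q_{\mathcal K}b=b}\frac{\operatorname{Cov}_p(f,b)^2}{\operatorname{Var}_p(b)}, \tag{1}$$
where $w$ and the non-constant $b$ may be taken to be trigonometric polynomials. This quantity is continuous in $\log p$ under the supremum norm.

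For $p_0\in\mathcal M(s,L)$, let $\mathcal N_n$ be the set of Markov densities with $\|\log p-\log p_0\|_s\le n^{-\eta}$. Throughout, $\eta>0$ is any sufficiently small constant, where the required smallness depends only on $\mathcal G$ and $s$. The local minimax risk is
$$R_n(p_0)=\inf_{\hat\psi}\ \sup_{p\in\mathcal N_n}\ n\,E_p\{\hat\psi-\psi(p)\}^2 .$$

An estimator has *degree at most $D$* if it is a sum of square integrable functions of at most $D$ observations each. Averaging it over permutations of the sample gives a U-statistic of order $D$, and does not increase its risk. Let $R_n^{\rm poly}(p_0)$ be the infimum above restricted to degree at most $n^\eta$. In both problems the estimator may depend on $p_0$, which plays the part of a fixed preliminary estimate.

Constants never depend on $n$ or on $p\in\mathcal M(s,L)$. The notation $\tilde O$ also hides powers of $\log n$. An event is *overwhelming* if it fails with probability $O(n^{-K})$ for every $K$. A *fold* is a subsample of size $\lfloor n/\log n\rfloor$, and different folds are disjoint.

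## 3 LINKING COSTS

Consider two maximal cliques that share $\sigma$ variables. Their factors may oscillate in the shared variables at frequency $n^j$, with amplitude $n^{-sj}$. The product of the oscillations then has a slowly varying part of size $n^{-2sj}$, which resembles an interaction that the graph forbids. This matters when $2sj<1/2$.

To measure the effect, we must compare observations whose shared variables fall in the same one of $n^{\sigma j}$ cells. There are about $n^{2-\sigma j}$ such pairs, which is too few when $\sigma j>1$. Both difficulties can arise together when $s<\sigma/4$. The following definitions extend this count to any number of cliques.

A *profile* is a vector $\beta\in[0,\infty)^V$, and $\vee$ denotes the coordinatewise maximum. For a list of profiles, put
$$\kappa(\beta_1,\dots,\beta_q)=\sum_{v\in V}\Big(\sum_{i}\beta_{i,v}-\max_i\beta_{i,v}\Big).$$
This function is non-decreasing in each argument. If a list $T$ is split into sublists $T_1,\dots,T_k$, then
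$$\kappa(T)=\sum_i\kappa(T_i)+\kappa(\vee T_1,\dots,\vee T_k). \tag{2}$$

A *configuration* $S$ is a finite list of pairs $(C_i,j_i)$, where $C_i$ is a maximal clique and $j_i\ge0$ is its *level*. Its *cost* is $\sum_i j_i$, and it *covers* the subsets of $\bigcup_iC_i$. A sublist $P$ has profile $\beta_P=\bigvee_{i\in P}j_i1_{C_i}$. We call $S$ *linked* if
$$\kappa(\beta_{P_1},\dots,\beta_{P_q})\ge q-1\quad\text{for every partition }\{P_1,\dots,P_q\}\text{ of }S. \tag{3}$$
Inequalities of this form appear in the tree packing theorem of Tutte (1961) and Nash-Williams (1961), and in the secrecy bounds of Csiszár and Narayan (2004).

The *linking cost* $\ell(A)$ is the least cost of a linked configuration covering $A$, or $\infty$ if there is none. Merging two copies of a clique, and keeping the larger level, preserves (3). We may therefore take the cliques to be distinct. Once the cliques and the order of their levels are fixed, (3) is linear. Thus $\ell(A)$ is the minimum of finitely many rational linear programs. Cliques have cost zero.

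Define the complex
$$\mathcal K_s=\{A\subseteq V:\ 2s\,\ell(A)<1\}.$$
We call $s$ *critical* if $2s\,\ell(A)=1$ for some $A$. There are finitely many critical values.

We also need a stricter notion. A configuration is *tree-linked* if the pairs $\{i,i'\}$ with $|C_i\cap C_{i'}|\min(j_i,j_{i'})\ge1$ form a connected graph. Such a configuration is linked, as one sees by merging adjacent parts one at a time in (2). Using tree-linked configurations in the definitions above gives a cost $\ell^*\ge\ell$ and a complex $\mathcal K_s^*\subseteq\mathcal K_s$.

## 4 A LOGARITHM THAT CAN BE ESTIMATED

Let $s$ be non-critical. Choose $\alpha\in(0,s)$ and $\gamma\in(0,1/2)$ such that
$$2\alpha(1-2\gamma)\,\ell(A)>1\quad\text{for all }A\notin\mathcal K_s. \tag{4}$$
Let $w$ be $\cos(2\pi\omega\cdot x)$ or $\sin(2\pi\omega\cdot x)$, where $\omega$ has support $A\notin\mathcal K_s$. In view of (1), we want a statistic that behaves like $\mathbb P_n(w/p)$.

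Suppose for now that we know a weight function $g$ such that $u=gp$ satisfies
$$Q\log u=\log u,\qquad \|\log u\|_\alpha=O(\delta),\qquad \delta=n^{-c},\quad c>0. \tag{5}$$
Then $\int w\log u=0$. The linear term in the Taylor expansion of this identity is estimated by $\mathbb P_n(wg)$, which is close to the statistic we want. The higher terms contain products that cannot be estimated accurately. We therefore change the multiplication, and with it the logarithm.

The *profile of a frequency* $\omega$ has as its $v$th entry the least $j$ such that $n^j\in\{1,2,4,\dots\}$ and $|\omega_v|\le n^j$. For each such profile $\beta$ with entries at most $1+1/\alpha$, let $\Delta_\beta$ keep the Fourier coefficients with that profile. There are $\tilde O(1)$ of these operators. Each has norm $\tilde O(1)$ on $L^\infty$, by the usual bound on Dirichlet kernels.

Call a list of profiles *admissible* if $\kappa(T)\le(1-\gamma)(|T|-1)$ for each of its non-empty sublists $T$. Put $[F]=F$, and for $q\ge2$ define
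$$[F_1,\dots,F_q]=\sum_{(\beta_1,\dots,\beta_q)\text{ admissible}}\ \prod_{i=1}^q\Delta_{\beta_i}F_i .$$
Truncating products by frequency follows Kerkyacharian and Picard (1996) and Robins et al. (2008). This particular truncation is chosen so that an exact cancellation takes place.

The formal series $\operatorname{Exp}F=1+\sum_{q\ge1}[F,\dots,F]/q!$ has the identity as its linear term. It therefore has a formal inverse
$$\operatorname{Log}(1+F)=\sum_{r\ge1}\frac{1}{r!}\Lambda(\underbrace{F,\dots,F}_{r}).$$
The symmetric multilinear maps $\Lambda$ are given by $\Lambda(F)=F$ and
$$\Lambda(F_1,\dots,F_r)=-\sum_{\{P_1,\dots,P_q\},\ q\ge2}[\Lambda(F_{P_1}),\dots,\Lambda(F_{P_q})]. \tag{6}$$
Here the sum is over partitions of $\{1,\dots,r\}$, and $F_P=(F_i)_{i\in P}$. Let $\operatorname{Log}_M$ be the truncation at degree $M=\lceil1/c\rceil$.

**Lemma 1.** *Under (5), $\int w\operatorname{Log}_Mu=o(n^{-1/2})$.*

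*Proof.* Let $B$ denote the multilinear coefficients of the formal series $\lambda\mapsto\operatorname{Log}e^\lambda$. Comparing coefficients in $\operatorname{Exp}\operatorname{Log}e^\lambda=e^\lambda$ gives
$$\sum_{\{P_1,\dots,P_q\}}[B(\lambda_{P_1}),\dots,B(\lambda_{P_q})]=\lambda_1\cdots\lambda_r, \tag{7}$$
where now all partitions are included. Each of these maps of fixed order has norm $\tilde O(1)$ on $L^\infty$. With $\lambda=\log u$, it follows that
$$\operatorname{Log}_Mu=\sum_{r\le M}B(\lambda,\dots,\lambda)/r!+\tilde O(1/n).$$

By (5) and Jackson's theorem, $\lambda=\sum_{C,j}\lambda_{C,j}+O(1/n)$. The sum runs over maximal cliques $C$, and over levels $j\le1/\alpha$ for which $n^j\in\{1,2,4,\dots\}$. Each $\lambda_{C,j}$ is a trigonometric polynomial in $x_C$, of degree at most $n^j$ in each variable and of size $O(n^{-\alpha j})$. By multilinearity, it suffices to bound $\int wB(\lambda_S)$ for $\tilde O(1)$ configurations $S$ of length at most $M$.

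Every frequency of $B(\lambda_P)$ is a sum of frequencies of its arguments. Its profile is therefore at most $\tilde\beta_P=\beta_P+\epsilon_n1_V$, where $\epsilon_n=\lceil\log_2M\rceil/\log_2n$. Call a configuration *tight* if each of its partitions into $q\ge2$ parts has
$$\kappa(\tilde\beta_{P_1},\dots,\tilde\beta_{P_q})-(1-\gamma)(q-1)>0. \tag{8}$$
We claim that $B(\lambda_S)=0$ unless $S$ is tight. The argument is modeled on the vanishing of mixed cumulants of independent groups of variables. We use induction on the length of $S$. A configuration of length one is tight.

Suppose $S$ is not tight. The left side of (8) is zero for the trivial partition, so its minimum over all partitions is attained by some $\{R_1,\dots,R_k\}$ with $k\ge2$. The list $(\tilde\beta_{R_1},\dots,\tilde\beta_{R_k})$ is admissible. Otherwise, by (2), merging an offending set of blocks would lower the minimum. This has two consequences.

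First, every tight $P\subseteq S$ lies inside one block. If it met several, its partition into the non-empty sets $P\cap R_i$ would violate (8), by monotonicity of $\kappa$. By the induction hypothesis, the only non-trivial partitions that contribute to (7) are thus those refining $\{R_1,\dots,R_k\}$.

Second, fix such a refinement, and choose for each part $P$ a profile at most $\tilde\beta_P$. The resulting list is admissible if and only if its restriction to each block is admissible. For the non-trivial direction, let a sublist $T$ meet $k'$ blocks, in $T_1,\dots,T_{k'}$. By (2) and monotonicity,
$$\kappa(T)\le(1-\gamma)\sum_i(|T_i|-1)+(1-\gamma)(k'-1)=(1-\gamma)(|T|-1).$$

The bracket in (7) therefore factors over the blocks. Summing over refinements, and applying (7) within each block, gives the full product $\lambda_1\cdots\lambda_r$. The remaining term on the left of (7) is $B(\lambda_S)$, so it vanishes. This proves the claim.

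Finally, $B(\lambda_S)$ depends only on variables covered by $S$. Hence $\int wB(\lambda_S)=0$ unless $S$ is tight and covers $A$. Replacing $\tilde\beta$ by $\beta$ lowers $\kappa$ in (8) by $(q-1)|V|\epsilon_n$. For large $n$, dividing the levels of a tight configuration by $1-2\gamma$ therefore makes it linked. Each surviving term is thus $\tilde O(n^{-\alpha(1-2\gamma)\ell(A)})$, and (4) completes the proof. $\square$

For the $i$th fold, let $\hat u_i$ be the average of the weighted point masses $g(X)\delta_X$ over that fold. Its expectation is $u$.

**Lemma 2.** *Under (5), for each fixed $r\ge2$, the statistic $\int w\,\Lambda(\hat u_1-1,\dots,\hat u_r-1)$ has mean $\int w\,\Lambda(u-1,\dots,u-1)$ and variance $o(1/n)$.*

*Proof.* The mean follows from independence and multilinearity.

Call a random function or measure $F$ *stable* if $\|EF\|_\infty=\tilde O(\delta)$ and $\operatorname{Var}(\int\phi F)\le\tau\|\phi\|_{L^2}^2$ for all trigonometric polynomials $\phi$, with $\tau=\tilde O(1/n)$. Each $\hat u_i-1$ is stable. By (6), it suffices to show that a bracket of $q\ge2$ independent stable arguments is stable, with $\tau=\tilde O\{(\delta^2+n^{-\gamma})/n\}$.

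Fix an admissible list, and write $\Delta_{\beta_i}F_i=m_i+e_i$, where $m_i$ is the mean. The random part of $\int\phi\prod_i(m_i+e_i)$ is a sum over non-empty index sets $T$ of
$$\int\phi_T\prod_{i\in T}e_i=\sum_{(\omega_i)_{i\in T}}\widehat{\phi_T}\Big(-\sum_{i\in T}\omega_i\Big)\prod_{i\in T}\widehat{e_i}(\omega_i),\qquad \phi_T=\phi\prod_{i\notin T}m_i .$$
The covariance matrix of the Fourier coefficients of $e_i$ has operator norm at most $\tau$. By independence, that of their products has norm at most $\tau^{|T|}$.

Only $O(n^{\kappa(T)})$ tuples $(\omega_i)$ have a given sum, because in each coordinate the frequency of highest level is determined by the others. The second moment of the displayed term is therefore
$$O\big(\tau^{|T|}n^{\kappa(T)}\big)\,\|\phi_T\|_{L^2}^2 .$$
If $|T|\ge2$, admissibility makes this $\tilde O(n^{-1-\gamma})\|\phi\|_{L^2}^2$. If $|T|=1$, then $\phi_T$ contains a factor $m_i$, and the bound is $\tilde O(\delta^2/n)\|\phi\|_{L^2}^2$. There are $\tilde O(1)$ terms in all. $\square$

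**Theorem 1 (attainability).** *For every graph $\mathcal G$, every $L$ and every non-critical $s$, there is an estimator $\hat\psi$ such that*
$$\sup_{p\in\mathcal M(s,L)}n\,E_p\big\{\hat\psi-\psi(p)-\mathbb P_n\Pi_{\mathcal K_s,p}f\big\}^2\to0 .$$
*In particular, $\hat\psi$ is asymptotically normal with variance $\mathcal V_{\mathcal K_s}(p)$.*

*Proof.* On one fold, compute the Fejér kernel density estimator $\tilde p$ of degree $\lfloor n^{c_0}\rfloor$, for a small $c_0>0$. Its bias is polynomially small in the supremum norm and bounded in $\|\cdot\|_s$. By interpolation, it is polynomially small in $\|\cdot\|_\alpha$. On an overwhelming event, each Fourier coefficient of $\tilde p$ is within $n^{-1/3}$ of its mean. On that event, $g=\exp(-Q\log\tilde p)$ satisfies (5) for some $c>0$. If $\tilde p$ is not positive, set $g=1$.

Reserve $M$ further folds, and let $\mathbb P'$ average over the remaining $n-o(n)$ observations. Define
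$$T_w=\mathbb P'(wg)+\sum_{r=2}^M\frac1{r!}\int w\,\Lambda(\hat u_1-1,\dots,\hat u_r-1). \tag{9}$$
Condition on a weight $g$ satisfying (5). By Lemmas 1 and 2, $T_w$ has mean $o(n^{-1/2})$, and its nonlinear terms have variance $o(1/n)$. Also, $g-1/p\to0$ uniformly and $E_p(w/p)=0$. Hence
$$n\,E_p\{T_w-\mathbb P_n(w/p)\}^2\to0\quad\text{uniformly}.$$

Enumerate the sines and cosines with support outside $\mathcal K_s$ as a linearly independent sequence $w_1,w_2,\dots$, and fix $N$. Let $\hat a$ solve the equations $\sum_{k\le N}\hat a_k\int w_iw_kg=\int fw_i$, for $i\le N$. Put
$$\hat\psi=\mathbb P_nf-\sum_{i\le N}\hat a_iT_{w_i},$$
truncated at $\pm(\|f\|_\infty+1)$. The truncation makes the exceptional event harmless.

The coefficients $\hat a$ converge uniformly to the coefficients $a(p)$ of the regression of $f$ on $(w_i/p)_{i\le N}$. So $\hat\psi$ differs from $\mathbb P_n\{f-\sum_ia_i(p)w_i/p\}$ by $o(n^{-1/2})$ in $L^2$, uniformly in $p$.

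As $N\to\infty$, the variance of $f-\sum_ia_i(p)w_i/p$ decreases to $\mathcal V_{\mathcal K_s}(p)$ by (1). The convergence is uniform by Dini's theorem, since $\mathcal M(s,L)$ is compact in the supremum norm. The excess variance is the squared distance of the centered function from $\Pi_{\mathcal K_s,p}f$. Letting $N$ grow slowly enough with $n$ proves the result. $\square$

The statistic (9) is a sum of polynomially many explicit terms, and the weight $g$ is never normalized.

## 5 LOWER BOUNDS

Both lower bounds use the same perturbations. They are a many-clique version of the random sign mixtures of Birgé and Massart (1995) and Robins et al. (2009).

Fix a configuration $(C_i,j_i)_{i\le r}$ of cost less than $1/(2s)$. Let $b$ be a product of smooth functions of single variables covered by it, and write $b=\prod_ib_i(x_{C_i})$. Choose a connected graph on $\{1,\dots,r\}$ whose edges, called *links*, join intersecting cliques.

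Give each link $e=\{i,i'\}$ a positive integer $k_e\le2n^{\min(j_i,j_{i'})}$. Cutting each coordinate in $C_i\cap C_{i'}$ into $k_e$ equal arcs divides the torus into the *cells* of $e$. Attach an independent uniform phase in $[0,2\pi)$ to every cell of every link. Let $\xi_e(x)$ be the phase of the cell of $e$ that contains $x$.

Let $\chi_e\in[0,1]$ be a smooth function of $x_{C_i\cap C_{i'}}$ that vanishes near cell boundaries. We take it to equal one outside a set of measure $O(1/\log n)$, with derivatives of each order $a$ bounded by $O\{(k_e\log n)^a\}$. Define
$$h_i(x)=\varepsilon_i\,b_i(x)\prod_{e\ni i}\chi_e(x)\ \cos\Big(\theta_i+\sum_{e\ni i}\pm\xi_e(x)\Big), \tag{10}$$
where each link has opposite signs at its two ends.

Put $\rho=(1/2-s\sum_ij_i)/(r+1)>0$, and take $\varepsilon_i\le n^{-sj_i-\rho}$. The product $t=\prod_i\varepsilon_i$ can then have any positive value up to $n^{-1/2+\rho}$. Each $h_i$ is a function of $x_{C_i}$ with $\|h_i\|_s=\tilde O(n^{-\rho})$. So, when $\eta<\rho$ and $n$ is large, the density proportional to $p_0\prod_i(1+h_i)$ lies in $\mathcal N_n$.

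Expand the cosines into exponentials. Since the links form a connected graph, a product of the $h_i(x)$ over a non-empty proper set of indices has mean zero over the phases. For the full product,
$$E_\xi\prod_{i=1}^rh_i(x)=2^{1-r}\,t\cos\Big(\sum_i\theta_i\Big)\,b(x)\prod_e\chi_e(x)^2 . \tag{11}$$
Thus an average of MRFs imitates the interaction $b$.

**Theorem 2 (the exact bound for U-statistics).** *For every graph $\mathcal G$, every non-critical $s$ and every $p_0\in\mathcal M(s,L)$,*
$$\lim_{n\to\infty}R_n^{\rm poly}(p_0)=\mathcal V_{\mathcal K_s}(p_0).$$

*Proof.* The weight $g=1/p_0$ satisfies (5) throughout $\mathcal N_n$. With this weight and no truncation, the estimator of Theorem 1 has degree at most $M$. This gives the upper bound.

For the lower bound, let $\hat\psi$ be a U-statistic of order $D=\lfloor n^\eta\rfloor$ with mean squared error $O(1/n)$ on $\mathcal N_n$. Then $U=\hat\psi-\mathbb P_nf$ is a U-statistic with a symmetric kernel $H$ of order $D$, and $E_pU^2=O(1/n)$ on $\mathcal N_n$.

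Write $E_0$ for expectation under $p_0$, and put $H_q=E_0(H\mid X_1,\dots,X_q)$. If $\zeta_a$ is the squared norm of the $a$th Hoeffding component of $H$, then
$$E_0U^2=\sum_{a=0}^D\binom Da^2\binom na^{-1}\zeta_a,\qquad E_0H_q^2=\sum_{a=0}^q\binom qa\zeta_a .$$
So $E_0H_q^2=O(n^{q-1})$ for fixed $q$. Moreover, $\varphi_n=D(H_1-E_0H)$ is bounded in $L^2(p_0)$, and $DE_0H\to0$.

Fix $A\in\mathcal K_s$ and a product function $b$ of $x_A$. Choose a linked configuration covering $A$ with cost below $1/(2s)$. Multiply its levels by $1+\rho'$, with $\rho'>0$ small enough to keep the cost below $1/(2s)$. Every partition into $q$ parts now has $\kappa\ge(1+\rho')(q-1)$.

Use all intersecting pairs as links, with $k_e=\lceil n^{\min(j_i,j_{i'})}\rceil$, $\theta_i=0$ and $t=n^{-1/2+\rho}$. For $z\in[-1,1]^r$, put $\Gamma_z=\prod_i(1+z_ih_i)$, $Z_z=E_0\Gamma_z$ and $p_z=p_0\Gamma_z/Z_z$. Since $Z_z=1+O(n^{-\rho})$ and $p_z\in\mathcal N_n$,
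$$\Phi(z)=E_0\Big\{H\prod_{a=1}^D\Gamma_z(X_a)\Big\}=Z_z^D\,E_{p_z}U=O(n^{-1/2}).$$

The function $\Phi$ is a polynomial of degree at most $D$ in each $z_i$. By Bernstein's inequality, a univariate polynomial of degree $D$ has derivative at zero bounded by $D$ times its supremum on $[-1,1]$. Hence
$$\partial_1\cdots\partial_r\Phi(0)=O(D^rn^{-1/2})=o(t)$$
when $r\eta<\rho$, uniformly in the phases. Direct differentiation gives
$$\partial_1\cdots\partial_r\Phi(0)=\sum_{\{P_1,\dots,P_q\}}D(D-1)\cdots(D-q+1)\ E_0\Big\{H_q\prod_{a=1}^q\prod_{i\in P_a}h_i(X_a)\Big\}. \tag{12}$$

Average (12) over the phases, and consider a partition with $q\ge2$. Suppose a link joins two different parts $P_a$ and $P_{a'}$. The average of the product vanishes unless $X_a$ and $X_{a'}$ share a cell of that link, since otherwise some phase occurs in exactly one cosine.

For each covered vertex $v$, apply this to the links at a clique of highest level containing $v$. For every other part $P_a$ that covers $v$, the $v$th coordinate of $X_a$ must lie within $n^{-\beta_{P_a,v}}$ of that of the observation assigned to this clique. The averaged product is therefore $O(t)$ and is supported on a set of volume $O(n^{-\kappa})$. By the Cauchy-Schwarz inequality, the term in (12) is
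$$O\big(D^q\,n^{(q-1)/2}\,t\,n^{-(1+\rho')(q-1)/2}\big)=o(t),$$
provided $r\eta<\rho'/2$.

The term with $q=1$ must then be $o(t)$ as well. By (11), and since $\chi_e\to1$ in $L^2$, this gives $E_0(\varphi_nb)\to0$. Only finitely many configurations are needed, so one $\eta$ serves for all $A$. By linearity, the conclusion holds for every trigonometric polynomial $b$ in the range of $Q_{\mathcal K_s}$.

The linear Hoeffding component of $\hat\psi$ is $\mathbb P_n\{f-\psi(p_0)+\varphi_n\}$. Thus
$$n\operatorname{Var}_0\hat\psi\ \ge\ \operatorname{Var}_0(f+\varphi_n)\ \ge\ \frac{\operatorname{Cov}_0(f,b)^2}{\operatorname{Var}_0(b)}-o(1),$$
and (1) completes the proof. $\square$

For arbitrary estimators, we use links with more cells than there are observations. The next lemma, proved in the Appendix, says that the mixture then behaves like a parametric submodel.

**Lemma 3.** *For each $n$, take a bounded number of partitions of the torus, each into a number of cells of order $n\log n$, of equal volume. Attach independent uniform phases $\xi$ to the cells. Let $\Gamma_{\xi,\theta}(x)$ be smooth in $\theta\in[-1,1]$, let $b$ be bounded and non-constant, and let $nt^2\to\infty$. Suppose that:*

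1. *$\Gamma_{\xi,\theta}(x)$ depends only on the phases of cells containing $x$, and tends to one uniformly;*
2. *$|\partial_\theta E_\xi\prod_{a=1}^m\Gamma_{\xi,\theta}(x_a)|\le K^mt$ for a constant $K$, all $m$, and all $x_1,\dots,x_m$;*
3. *$t^{-1}\partial_\theta E_\xi\Gamma_{\xi,\theta}\to b\cos\theta$ in $L^2$, uniformly in $\theta$.*

*Then, for the densities $p_{\xi,\theta}\propto p_0\Gamma_{\xi,\theta}$,*
$$\liminf_n\ \inf_{\hat\psi}\ \sup_{\xi,\theta}\ n\,E_{p_{\xi,\theta}}\{\hat\psi-\psi(p_{\xi,\theta})\}^2\ge\frac{\operatorname{Cov}_0(f,b)^2}{\operatorname{Var}_0(b)} .$$

**Theorem 3 (arbitrary estimators).** *For every graph $\mathcal G$, every $s$ and every $p_0\in\mathcal M(s,L)$,*
$$\liminf_{n\to\infty}R_n(p_0)\ge\mathcal V_{\mathcal K_s^*}(p_0).$$

*Proof.* Let $b$ be a non-constant trigonometric polynomial in the range of $Q_{\mathcal K_s^*}$. Write it as a finite sum of product functions, each covered by a tree-linked configuration of cost below $1/(2s)$.

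For each summand, increase the levels slightly, and use as links a spanning tree of pairs with $|C_i\cap C_{i'}|\min(j_i,j_{i'})>1$. We may then take $k_e=\lceil(n\log n)^{1/|C_i\cap C_{i'}|}\rceil$. Build the functions (10) for $2^{r-1}$ times the summand. Use $t=n^{-1/2}\log n$, $\theta_1=\theta-\pi/2$, and $\theta_i=0$ for $i>1$. Different summands receive independent phases. Let $\Gamma_{\xi,\theta}$ be the product of all the factors $1+h_i$.

Then $p_{\xi,\theta}\in\mathcal N_n$, and condition 1 of Lemma 3 holds. Condition 3 follows from (11).

For condition 2, expand $\prod_{a\le m}\Gamma_{\xi,\theta}(x_a)$ into exponentials. The number of terms is exponential in $m$. In each term, let the *charge* of $i$ be the number of positive exponentials taken from $h_i$, minus the number of negative ones.

Rotating all phases of one link by a common angle preserves their law. A term therefore has mean zero unless the charges agree across every link. A surviving term that depends on $\theta$ has non-zero charge at one member of some configuration, and hence at all its members. It then contains the factor $\prod_i\varepsilon_i=t$. Differentiation multiplies it by $O(m)$, which proves condition 2.

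Lemma 3 and (1) now give the result. $\square$

Let $\sigma$ be the largest size of an intersection of two distinct maximal cliques, with $\sigma=0$ if the graph is complete.

**Corollary 1 (the threshold for classical efficiency).** *If $s>\sigma/4$, the classical efficiency bound is attained uniformly on $\mathcal M(s,L)$. If $s<\sigma/4$, then at every $p_0$ we have $\liminf R_n(p_0)>\mathcal V_{\mathcal C(\mathcal G)}(p_0)$ for all bounded $f$ outside a proper closed subspace of $L^2$.*

*Proof.* A configuration covering a non-clique has $r\ge2$ distinct cliques. If it is linked, the partition into singletons gives
$$r-1\le\sum_{i<i'}|C_i\cap C_{i'}|\min(j_i,j_{i'})\le\frac{\sigma(r-1)}2\sum_ij_i .$$
Its cost is thus at least $2/\sigma$. For $s>\sigma/4$, it follows that $s$ is non-critical and $\mathcal K_s=\mathcal C(\mathcal G)$, so Theorem 1 applies.

Conversely, two maximal cliques with overlap $\sigma$, both at level $1/\sigma$, are tree-linked. For $s<\sigma/4$ their union, which is not a clique, lies in $\mathcal K_s^*$. The bound of Theorem 3 then exceeds the classical one unless the two projections of $f$ coincide. $\square$

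**Corollary 2 (triangle-free graphs).** *Let $\mathcal G$ be triangle-free. For a non-clique $A$, both $\ell(A)$ and $\ell^*(A)$ equal the least number of edges in a connected subgraph containing $A$. Consequently, $R_n(p_0)\to\mathcal V_{\mathcal K_s}(p_0)$ for every non-critical $s$.*

*Proof.* The edges of a connected subgraph, all at level one, are tree-linked. Conversely, take a linked configuration of $m\ge2$ distinct edges spanning $k$ vertices. By (3) it is connected. We show that its cost $J$ is at least $k-1$.

We may truncate all levels at one. To check (3) after truncation, use induction on the number of parts. If two parts both have level one at some vertex, merge them and apply (2). Otherwise truncation has not changed $\kappa$.

Let $j_{\max}$ be the largest level. Choose a spanning tree, rooted at an endpoint of an edge of that level. Let $J'$ be the total level of the edges outside the tree. Assigning each other vertex the edge to its parent shows that $\sum_v\max_{e\ni v}j_e\ge J-J'+j_{\max}$. The partition into singletons therefore gives
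$$m-1\le 2J-\sum_v\max_{e\ni v}j_e\le J+J'-j_{\max}.$$
If $m\ge k$, then $J'-j_{\max}\le m-k$, so $J\ge k-1$. If $m=k-1$, then $J-j_{\max}\ge m-1$. This forces every level to equal one, so $J=k-1$. The last statement follows from Theorems 2 and 3. $\square$

## 6 A GAP BETWEEN U-STATISTICS AND GENERAL ESTIMATORS

Corollary 2 does not extend to all graphs. Fix $m\in\{1,\dots,8\}$, and place $m$ variables in each square of a $6\times6$ board. Join two variables if they lie in the same row or the same column. The maximal cliques are the six rows and the six columns, and $\sigma=m$. Choose one variable $v_i$ from each diagonal square, and put $w=\prod_{i=1}^6\cos(2\pi x_{v_i})$.

**Theorem 4.** *For this graph, let $s=m/8$. For every $p_0\in\mathcal M(s,L)$ and every bounded $f$,*
$$\lim_nR_n^{\rm poly}(p_0)=\operatorname{Var}_0f,\qquad \limsup_nR_n(p_0)\le\operatorname{Var}_0f-\frac{(\int fw)^2}{\int w^2/p_0}.$$
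*For $f=w/p_0$, the first limit is positive and the second is zero. The case $m=8$ concerns Lipschitz densities.*

The better estimator chooses its weight by a search in a version of the cut norm of Frieze and Kannan (1999). Define
$$\|F\|_\square=\sup\Big|\int F\prod_{|B|\le m}\phi_B(x_B)\Big|,$$
where the supremum is over measurable functions with $|\phi_B|\le1$. Let $\mathsf E_k$ average over dyadic cubes of side $2^{-k}$, and put
$$\tau_k=2^{km/2}n^{-1/2}\log^2n,\qquad \|F\|_*=\sup_{k\ge0}\|\mathsf E_kF\|_\square/\tau_k .$$
Integrating out a coordinate does not increase either norm. Fix $\alpha\in(m/10,m/8)$ and $\delta=n^{-\eta}$. The following lemma is proved in the Appendix.

**Lemma 4.** *From a bounded number of folds one can construct a weight $g$ such that, uniformly over $p\in\mathcal N_n$ and on an overwhelming event, $u=gp$ satisfies (5) and $\|Q(u-1)\|_*=O(1)$.*

*Proof of Theorem 4.* Give all twelve maximal cliques the level $j=11/(36m)$. For any partition, $\kappa$ is $mj$ times the number of edges of the complete bipartite graph $K_{6,6}$ that join different parts. That graph is 6-edge-connected, so a partition into $q\ge2$ parts has at least $3q$ such edges. Thus $\kappa\ge11q/12\ge q-1$.

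It follows that $2s\,\ell(V)\le11/12$. Every set belongs to $\mathcal K_s$, and Theorem 2 gives the first limit.

For the second claim, take the weight from Lemma 4. We will show that
$$\int wu=o(n^{-1/2}). \tag{13}$$
Given this, average $f-a_0wg$ over the unused observations, with $a_0=\int fw\big/\int(w^2/p_0)$, and truncate at $\pm\|f\|_\infty$. Before truncation, the conditional bias is $-a_0\int wu$. The conditional variance, multiplied by $n$, tends to $\operatorname{Var}_0(f-a_0w/p_0)$, which is the stated bound.

To prove (13), assign each clique to a maximal clique containing it. Let $Q_C$ keep the frequencies whose support is assigned to $C$, so that $Q=\sum_CQ_C$. On continuous functions in the range of $Q$, the map $h\mapsto\sum_C\log(1+Q_Ch)$ has the identity as its derivative at zero. The inverse function theorem gives
$$u=\prod_C(1+h_C),\qquad h_C=Q_Ch,\qquad \|h\|_\infty=O(\delta).$$
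Writing $a_C=Q_C(u-1)$, we obtain
$$h_C=a_C-Q_C\sum_{|S|\ge2}\ \prod_{C'\in S}h_{C'}, \tag{14}$$
where $S$ ranges over sets of distinct maximal cliques.

A *diagram* is a product of factors $a_C(y)$, integrated over some of its variables. In each factor, the argument $y_v$ is either the free variable $x_v$ or an integration variable, and the arguments are distinct. We require that any two factors share at most $m$ variables.

Integrating out a free variable preserves this requirement. So does multiplying diagrams whose free variables lie in distinct maximal cliques, once their integration variables are renamed apart. Each substitution of (14) into itself gains a factor $\delta$. After a bounded number of substitutions, $u$ is therefore a fixed linear combination of diagrams, up to an error $O(1/n)$.

A diagram with fewer than six factors omits one of the variables $x_{v_i}$. Its integral against $w$ is zero.

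In a diagram with at least six factors, expand each factor as $a_C=\sum_{k\ge0}(\mathsf E_k-\mathsf E_{k-1})a_C$, with $\mathsf E_{-1}=0$. The $k$th term has supremum norm $O(\delta2^{-\alpha k})$ and cut norm $O(\tau_k)$.

In each resulting product, select a factor with the smallest $k$, and hold fixed all variables that do not occur in it. Every other factor, and every cosine in $w$, then depends on at most $m$ of its variables. We may thus use the cut norm for the selected factor and supremum norms for the others. Summing over the expansions bounds the integral against $w$ by a constant times
$$\sum_{k\ge0}\tau_k(\delta2^{-\alpha k})^5=O(\delta^5n^{-1/2}\log^2n),$$
because $5\alpha>m/2$. This proves (13). $\square$

## 7 EXAMPLES

The four-cycle is the smallest MRF that is not equivalent to a directed model. Non-adjacent pairs and all triples have linking cost 2, and the full vertex set has cost 3. Corollary 2 gives the minimax variance among all estimators:

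| Smoothness | The minimax variance is the efficiency bound of |
|---|---|
| $s>1/4$ | the four-cycle MRF |
| $1/6<s<1/4$ | the model with no four-way interaction |
| $s<1/6$ | the unrestricted model |

In the middle range, the effective model imposes no conditional independence restriction. Knowing the graph still lowers the variance.

Corollary 2 also covers square lattices and trees of any size. Let $p_0$ be uniform, and let $f=2\cos(2\pi x_v)\cos(2\pi x_{v'})$ for two vertices at distance $k\ge2$. The classical bound is zero. For non-critical $s$, the minimax variance is zero if $s>1/(2k)$ and one if $s<1/(2k)$. Restrictions between distant variables are thus the last to become useless as smoothness decreases.

For an example with $\ell<\ell^*$, attach a triangle to each edge of a cycle of length $r\ge4$, and let $A$ be the set of $r$ new vertices. All $r$ triangles are needed to cover $A$, and $\ell^*(A)=r$. A partition of the triangles into $q\ge2$ parts splits at least $q$ vertices of the cycle, so the common level $(r-1)/r$ gives a linked configuration. The partition into singletons shows that this is optimal. Hence $\ell(A)=r-1$.

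## 8 DISCUSSION

The efficiency that U-statistics can extract from an MRF is governed by one combinatorial quantity, the linking cost. As smoothness decreases, interactions that are absent from the L-C likelihood enter the effective tangent space in order of that cost. Classical efficiency depends on the overlap of maximal cliques, and not on their size or on the treewidth.

The statistics $T_w$ do not depend on $f$. They can therefore also be used to reduce the variance of asymptotically linear estimators of other parameters. Periodicity was assumed so that Fourier series could be used. For $s\le1$, random reflection of each coordinate transfers Theorem 1 to the unit cube.

We have not determined the minimax variance among all estimators on every graph. It lies between $\mathcal V_{\mathcal K_s^*}$ and $\mathcal V_{\mathcal K_s}$, and Theorem 4 shows that it can be strictly below the latter. We have also not treated the critical values of $s$. All results are asymptotic for a fixed graph, and the order $M$ in (9) may be large.

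Failure of low degree polynomials is commonly taken as evidence of computational hardness (Kunisky et al., 2019; Schramm and Wein, 2022). The perturbations (10) on the board graph resemble the planted signals of tensor principal component analysis (Richard and Montanari, 2014). Theorem 4 therefore suggests that computation can limit the asymptotic variance of a root-$n$ estimator, even in fixed dimension. We do not prove this for general polynomial time algorithms.

## A PROOFS

### Proof of Lemma 3

Put $N=n\log n$ and $Z_{\xi,\theta}=\int p_0\Gamma_{\xi,\theta}$. Given $\theta$, draw the phases from the law $\mu_\theta$ whose density with respect to the uniform law is proportional to $Z_{\xi,\theta}^n$. Then sample from $p_{\xi,\theta}$. The normalizing constants cancel, and the marginal density of the data is proportional to
$$W_\theta\prod_{i}p_0(x_i),\qquad W_\theta=E_\xi\prod_i\Gamma_{\xi,\theta}(x_i),$$
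where $E_\xi$ still refers to uniform phases. The score for $\theta$ is $t(H-EH)$, with $H=t^{-1}\partial_\theta\log W_\theta$. All bounds below are uniform in $\theta$.

*Step 1: the phases are weakly dependent.* We use the following consequence of the covariance estimate of Föllmer (1982). Suppose that changing coordinate $a'$ alters the conditional law of coordinate $a$, given all the others, by at most $c_{aa'}$ in total variation. Suppose all row and column sums of $(c_{aa'})$ are at most $1/2$. Then
$$\operatorname{Var}F\le\sum_a\operatorname{osc}_a(F)^2, \tag{15}$$
where $\operatorname{osc}_a(F)$ is the largest change in $F$ caused by changing coordinate $a$.

By condition 1, changing the phase of a cell $a$ changes $Z$ by $O(1/N)$. A second difference of $Z$ in distinct cells $a,a'$ is $O\{\operatorname{vol}(a\cap a')\}$. Taking second differences of $n\log Z$ gives
$$c_{aa'}=O\{n\operatorname{vol}(a\cap a')+n/N^2\}.$$
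The row and column sums are $O(n/N)$, so (15) applies to $\mu_\theta$ for large $n$.

One phase changes $p_{\xi,\theta}$ by $O(1/N)$ in $L^1$, and there are $O(N)$ phases. Hence
$$\operatorname{Var}_{\mu_\theta}\psi(p_{\xi,\theta})=O(1/N)=o(1/n). \tag{16}$$

*Step 2: the score is almost additive.* Join two observations if they share a cell, and call the connected components *clusters*. The function $W_\theta$ factors over clusters. By conditions 1 and 2, a cluster of size $m$ contributes at most $(2K)^m$ in absolute value to $H$. An isolated observation $x$ contributes
$$H_1(x)=t^{-1}\partial_\theta\log E_\xi\Gamma_{\xi,\theta}(x).$$
This function is bounded and tends to $b\cos\theta$ in $L^2$.

Put $Y=H-\sum_iH_1(X_i)$. Let $Y^{(i)}$ and $H^{(i)}$ be the same statistics computed without observation $i$. The difference $Y-Y^{(i)}$ is zero if $i$ is isolated. Otherwise it is at most $K_1^m$ in absolute value, where $m$ is the size of the cluster of $i$ and $K_1$ is a constant.

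Suppose the observations are independent with uniformly bounded densities. Counting labeled trees shows that, given $X_i$, the cluster of $i$ contains at least $k$ other observations with probability at most
$$\binom{n}{k}(k+1)^{k-1}(K_2/N)^k\le(K_3n/N)^k .$$
It follows that
$$\sup_xE\{(Y-Y^{(i)})^2\mid X_i=x\}=O(n/N). \tag{17}$$
The Efron-Stein inequality now gives $\operatorname{Var}(Y\mid\xi)=o(n)$.

Next, change one phase, and replace the laws of the observations one at a time. The statistic $H^{(i)}$ does not involve $X_i$. By (17), $E(|H-H^{(i)}|\mid X_i)$ is bounded. Each replacement therefore changes the mean of $H$ by $O(1/N)$. So $\operatorname{osc}_aE(H\mid\xi)=O(n/N)$, and (15) gives
$$\operatorname{Var}_{\mu_\theta}E(H\mid\xi)=O(n^2/N)=o(n).$$

Combine these bounds with (16) and the uniform convergence $p_{\xi,\theta}\to p_0$. The laws of total variance and covariance yield
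$$\operatorname{Var}H=n\{\cos^2\theta\operatorname{Var}_0b+o(1)\},\qquad \operatorname{Cov}(\mathbb P_nf,H)=\cos\theta\operatorname{Cov}_0(f,b)+o(1).$$

*Step 3: the Bayes risk.* Let $\Psi(\theta)=E_{\mu_\theta}\psi(p_{\xi,\theta})$, which is the marginal mean of $\mathbb P_nf$. Then $\Psi'(\theta)=t\operatorname{Cov}(\mathbb P_nf,H)$, and the Fisher information is $I(\theta)=t^2\operatorname{Var}H$.

Give $\theta$ a smooth prior $\nu$, supported in $(-\theta_0,\theta_0)$, with finite information $I_\nu$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
$$E\{\hat\psi-\Psi(\theta)\}^2\ge\frac{(\int\Psi'\,d\nu)^2}{\int I\,d\nu+I_\nu}.$$
Since $nt^2\to\infty$, the lower limit of $n$ times the right side is at least $\cos^2\theta_0\operatorname{Cov}_0(f,b)^2/\operatorname{Var}_0b$. By (16), we may replace $\Psi(\theta)$ by $\psi(p_{\xi,\theta})$ on the left. Letting $\theta_0\to0$ proves the lemma. $\square$

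### Proof of Lemma 4

If $F$ is constant on dyadic cubes of side $2^{-k}$, its cut norm is attained by functions $\phi_B$ that are constant on those cubes and take the values $\pm1$. To see this, sample one point from each dyadic arc in each coordinate, evaluate the $\phi_B$ at the sampled points, and then use multilinearity. There are at most $\exp\{O(2^{km})\}$ such choices of test functions.

Let $g$ be bounded, and let $\hat u$ be its weighted empirical measure on a fresh fold. By Hoeffding's inequality, for any constant $\epsilon>0$,
$$P\{\|\mathsf E_k(\hat u-u)\|_\square>\epsilon\tau_k\}\le2\exp\{2^{km}(K_4-K_5\log^3n)\},$$
with positive constants $K_4,K_5$. Summing over $k$ shows that $\|Q(\hat u-u)\|_*\le1$ on an overwhelming event. We work on these events below.

Start from $g_0=1/p_0$. We construct weights $g_l$ such that $u_l=g_lp$ satisfies (5) and
$$Q(u_l-1)=y_l+z_l,\qquad Qy_l=y_l,\qquad\|y_l\|_\alpha=O(\delta^{l+1}),\qquad\|z_l\|_*\le2l .$$
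This holds for $l=0$ with $z_0=0$.

Given $g_l$, form $\hat u_l$ on a fresh fold. Let $b_l$ have the smallest norm $\|\cdot\|_\alpha$ among functions $b$ in the range of $Q$ with
$$\|Q(\hat u_l-1)-b\|_*\le2l+1 .$$
If there is no such function, put $b_l=0$. Otherwise a minimizer exists by the Arzelà-Ascoli theorem, and it can be chosen measurably.

The function $y_l$ is feasible, so $\|b_l\|_\alpha=O(\delta^{l+1})$. The residual $z_{l+1}=Q(u_l-1)-b_l$ satisfies $\|z_{l+1}\|_*\le2l+2$.

Put $g_{l+1}=g_le^{-b_l}$. Then $u_{l+1}$ satisfies (5), and $Q(u_{l+1}-1)=y_{l+1}+z_{l+1}$, where
$$y_{l+1}=Q\big\{(u_l-1)(e^{-b_l}-1)+(e^{-b_l}-1+b_l)\big\}.$$
Since the Hölder space is a Banach algebra, $\|y_{l+1}\|_\alpha=O(\delta^{l+2})$. This completes the induction.

After $l=\lceil1/\eta\rceil$ steps we have $\|y_l\|_\infty=O(1/n)$, and hence $\|y_l\|_*=o(1)$. The weight $g_l$ has the required properties. $\square$
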